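\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,cite}
\allowdisplaybreaks

\newcommand{\Fsf}{{\mathsf F}}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Lsf}{{\mathsf L}}
\newcommand{\Msf}{{\mathsf M}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\qsf}{{\mathsf q}}
\newcommand{\Ac}{{\mathcal A}}
\newcommand{\Bc}{{\mathcal B}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Hc}{{\mathcal H}}
\newcommand{\Nc}{{\mathcal N}}
\newcommand{\Pc}{{\mathcal P}}
\newcommand{\Sc}{{\mathcal S}}
\newcommand{\Tc}{{\mathcal T}}
\newcommand{\Uc}{{\mathcal U}}
\newcommand{\Vc}{{\mathcal V}}
\newcommand{\Xc}{{\mathcal X}}
\newcommand{\Yc}{{\mathcal Y}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\wv}{{\mathbf w}}
\newcommand{\xv}{{\mathbf x}}
\newcommand{\yv}{{\mathbf y}}
\newcommand{\zv}{{\mathbf z}}
\newcommand{\Cm}{{\mathbf C}}
\newcommand{\Dm}{{\mathbf D}}
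\newcommand{\Gm}{{\mathbf G}}
\newcommand{\Hm}{{\mathbf H}}
\newcommand{\Pm}{{\mathbf P}}
\newcommand{\Fq}{\mathbb{F}_{\qsf}}
\newcommand{\Fp}{\mathbb{F}_{p}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rach}{\rho_{\mathrm{ach}}}
\newcommand{\rconv}{\rho_{\mathrm{conv}}}
\newcommand{\rgrp}{\rho_{\mathrm{grp}}}
\newcommand{\rbase}{\rho_{\mathrm{base}}}
\newcommand{\Sach}{\Sc_{\mathrm{ach}}}
\newcommand{\Sconv}{\Sc_{\mathrm{conv}}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Cache-aided General Linear Function Retrieval over Large Extension Fields: The Asymptotic Load to Within a Factor $1+2/\Ksf$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cache-aided general linear function retrieval, introduced by Wan, Sun, Ji, Tuninetti and Caire, each of $\Ksf$ users fills a cache of $\mu\Fsf$ symbols from a library of $\Fsf$ symbols, and afterwards asks for $\lambda\Fsf$ arbitrary linear combinations of the library. The normalized load of their scheme grows with $\Ksf$ until it reaches the trivial value $1-\mu$. This paper shows that, over suitable large extension fields, one placement serves all demands with a normalized load of asymptotically at most $\lambda/(\lambda+\mu)$, whatever the number of users. It also proves a converse bound that holds over every field and allows nonlinear placement and delivery. When $\Fsf\to\infty$ and the field size may be chosen freely, as in the original formulation, the two results determine the optimal load to within a factor $1+2/\Ksf$. They determine it exactly in several regimes, including $\Ksf\le3$ and the case where $\lambda+\mu$ is a fraction with denominator at most $\Ksf$. The new load never exceeds the earlier one, and can be smaller by a factor linear in $\Ksf$.
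\end{abstract}

\begin{IEEEkeywords}
Coded caching; linear function retrieval; coded cache placement; interference alignment; converse bound
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
Memory at the users can be traded for traffic on a broadcast link. Maddah-Ali and Niesen (MAN)~\cite{MAN} showed that this trade has two parts. A user need not be sent what it has stored (the local caching gain), and a coded packet can serve many users that have stored different things (the global caching gain). When each user asks for one file, the optimal worst-case load is known for uncoded cache placement~\cite{WTP,YMA}, and is known to within a factor of about $2$ in general~\cite{YMA2}.

Users often want a function of the data and not the data itself. Wan, Sun, Ji, Tuninetti and Caire~\cite{scalar} proved that, under uncoded placement, element-wise linear combinations of the files cost no more than single files; see also~\cite{MaTuninetti}, and~\cite{Cai} for a many-to-one model. In~\cite{general} they let each of $\Ksf$ users, with a cache of $\mu\Fsf$ symbols, request $\lambda\Fsf$ arbitrary linear combinations of the $\Fsf$ library symbols. Their main theorem gives the load of a scheme that divides the users into $g$ groups. Normalized by $\Fsf$, this load is $\min\{1/g,\lceil\Ksf/g\rceil\lambda\}$ at $\mu=1-1/g$. Thus the gain from coding disappears once $\Ksf\lambda\ge1$. Better schemes and a converse bound were left open in~\cite{general}, and we know of no later improvement for this model.

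The closest related problem is linear computation broadcast, in which linear side information and linear demands are both given. Its capacity is known for two users~\cite{SunJafar} and for three users~\cite{YaoJafar3}. Yao and Jafar~\cite{YaoJafar} studied \emph{generic} instances, where all coefficients are drawn at random from a large extension field. In our normalization, they achieve the load $\lambda/(\lambda+\mu)$ with high probability by asymptotic interference alignment~\cite{CadambeJafar}. They show that it is optimal for generic instances when $\lambda+\mu<1$ is a fraction with denominator at most $\Ksf$.

Neither half of that result carries over to caching. A caching scheme must serve \emph{every} demand, including demands chosen against the placement. Indeed, for $\mu\le\lambda$, no placement that is linear over the field of the library beats the uncoded baseline (Remark~\ref{rem:linear}). A converse for caching must hold for \emph{every} placement, including structured and nonlinear ones.

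This paper overcomes both difficulties. Our contributions are the following.
\begin{itemize}
\item We construct a placement, linear only over a subfield, for which the alignment method of~\cite{YaoJafar} can be made to work for all demands. The load is never larger than that of~\cite{general}. For $\lambda=1/\Ksf$, $\mu=1/2$ and even $\Ksf$, it is $2/(\Ksf+2)$ instead of $1/2$.
\item We prove a cut-set type bound in which the number of users in the cut may be a fraction. It holds for every field and every scheme, up to $O(\sqrt{\Fsf})$ symbols for fixed $\Ksf$.
\item For $\Fsf\to\infty$ and unrestricted field size, we show that the two bounds are within a factor $1+2/\Ksf$, and we give regimes where they coincide.
\end{itemize}
Our main scheme needs a field that is very large compared with $\Fsf$. The formulation in~\cite{general} permits this, although the scheme there works over any field. Remark~\ref{rem:linear} shows that linear schemes cannot avoid extension fields, and Remark~\ref{rem:fixed} gives a smaller improvement that holds over every field.

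\subsection*{Paper Organization}
Section~\ref{sec:system} recalls the model and the known loads. Section~\ref{sec:main} states our results and explains the ideas behind them. Section~\ref{sec:numerical} compares the bounds numerically, and Section~\ref{sec:conclusion} lists what remains open. The theorems are proved in the Appendices.

\subsection*{Notation Convention}
System parameters are set in sans-serif, vectors and matrices in bold, and sets in calligraphic type. We write $[a:b]=\{a,\ldots,b\}$ and $[n]=[1:n]$. The field with $\qsf$ elements is $\Fq$. For a prime $p$, $\dim_p$ is the dimension over $\Fp$. For a set $\Yc$ of row vectors, $\Yc\Hm=\{\yv\Hm:\yv\in\Yc\}$. The $u$-fold Cartesian power of a set $\Ac$ is $\Ac^u$.

\section{System Model}
\label{sec:system}
We use the $(\Ksf,\Fsf,\Lsf,\qsf)$ model of~\cite{general}, with $\Ksf\ge2$ and $\Lsf\in[\Fsf]$. A server holds a uniformly distributed column vector $\wv\in\Fq^{\Fsf}$ and can broadcast to $\Ksf$ users without errors.
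\begin{itemize}
\item In the {\bf placement phase}, user $k$ stores $Z_k=\phi_k(\wv)\in\Fq^{\Msf}$, where $\Msf\in[0:\Fsf]$. The functions $\phi_k$ do not depend on the demands.
\item In the {\bf delivery phase}, user $k$ requests $\Dm_k\wv$ for some $\Dm_k\in\Fq^{\Lsf\times\Fsf}$. The tuple $\Dm=(\Dm_1,\ldots,\Dm_\Ksf)$ becomes known to everyone, and the server broadcasts $X=\psi(\Dm,\wv)\in\Fq^{\Rsf}$, where $\Rsf\in[0:\Fsf]$.
\end{itemize}

{\it Achievability:} The pair $(\Msf,\Rsf)$ is achievable if there are functions $\phi_1,\ldots,\phi_\Ksf,\psi$, not necessarily linear, such that $(\Dm,Z_k,X)$ determines $\Dm_k\wv$ for all $\Dm$, $\wv$ and $k$. The least such $\Rsf$ is denoted by $\Rsf^\star(\Fsf,\Lsf,\Msf,\qsf)$.

{\it Optimal memory-load tradeoff for large file size:} For fixed $\Ksf$, $\lambda\in(0,1]$ and $\mu\in[0,1]$, let
\begin{align}
\rho^\star(\mu)=\liminf_{\Fsf\to\infty}\ \min_{\qsf}\ \frac{\Rsf^\star(\Fsf,\lfloor\lambda\Fsf\rfloor,\lfloor\mu\Fsf\rfloor,\qsf)}{\Fsf}.
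\label{eq:def}
\end{align}
As in~\cite{general}, the field size is free. The large-file regime is described there in words, and~\eqref{eq:def} writes it as a limit. Our optimality statements refer to this limit. Both of our bounds are also stated for finite $\Fsf$; in such statements $\lambda=\Lsf/\Fsf$ and $\mu=\Msf/\Fsf$.

\begin{rem}[Known loads]
\label{rem:known}
Sending either all the requested symbols or all the uncached symbols gives the baseline load $\rbase=\min\{\Ksf\lambda,1-\mu\}$. The grouping scheme of~\cite[Theorem~1]{general} has load $\rgrp=\min\{\lambda,1-\mu\}$ for $\mu\ge1-1/\Ksf$. For $g\in[\Ksf-1]$ and $\frac{g-1}{g}\le\mu\le\frac{g}{g+1}$, its load can be written as\footnote{In the notation of~\cite{general}, $x=\alpha/g$. The load $\rho_1$ there is the minimum of the first and third terms of~\eqref{eq:grp}. The load $\rho_2$ lies between~\eqref{eq:grp} and the second term. If $x\ge\lceil\Ksf/g\rceil\lambda$, the second term is the smallest.}
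\begin{align}
\rgrp=\min\left\{1-\mu,\ \left\lceil\frac{\Ksf}{g}\right\rceil\lambda,\ \left\lceil\frac{\Ksf}{g+1}\right\rceil\lambda+x\right\},\qquad x:=g-(g+1)\mu\ge0.
\label{eq:grp}
\end{align}
\end{rem}

\begin{rem}[Limits of linear schemes]
\label{rem:linear}
Two observations guide our design.

First, suppose that $Z_k=\Pm_k\wv$ with $\Pm_k$ a matrix over $\Fq$, and that $\Msf\le\Lsf$. Let $\Uc_0$ be the row space of $\Pm_1$, and let $\Uc_k$ be the sum of $\Uc_{k-1}$ and the row space of $\Dm_k$. We can choose $\Dm_k$ so that $\dim\Uc_k=\min\{\Fsf,\dim\Uc_{k-1}+\Lsf\}$ and, for $k<\Ksf$, so that $\Uc_k$ contains the rows of $\Pm_{k+1}$. From $(Z_1,X)$ one can then run all the decoders in turn. Hence $\Rsf\ge\dim\Uc_\Ksf-\dim\Uc_0\ge\Fsf\rbase$, for any delivery.

Second, suppose that all $\phi_k$ and all $\psi(\Dm,\cdot)$ are linear over a subfield over which $\Fq$ has degree $\nu$. The kernel of $\psi(\Dm,\cdot)$ contains a subspace $\Nc$ over that subfield with $\qsf^{\Fsf-\Rsf}$ elements. There are at most $4\qsf^{\nu\Rsf(\Fsf-\Rsf)}$ such subspaces. The matrix $\Dm_k$ must vanish on $\Nc\cap\ker\phi_k$, whose $\Fq$-span has dimension at least $\Fsf-\Rsf-\Msf$. So one $\Nc$ serves at most a fraction $\qsf^{-\Ksf\Lsf(\Fsf-\Rsf-\Msf)}$ of the demands, and
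\begin{align}
\nu\Rsf(\Fsf-\Rsf)+2\ge\Ksf\Lsf(\Fsf-\Rsf-\Msf).
\label{eq:count}
\end{align}
For fixed $\nu$ and $\Fsf\to\infty$, the normalized load is therefore at least $\Ksf\lambda(1-\mu)/(\nu+\Ksf\lambda)$. The case $\nu=1$ covers the minrank solution of~\cite[Remark~2]{general}.
\end{rem}

\section{Main Result}
\label{sec:main}
Our upper and lower bounds have the same form. Define the sets
\begin{align}
\Sconv&:=\left\{\frac ba:\ a,b\in[\Ksf],\ a\le b\right\},\\
\Sach&:=\left\{1,\ \frac{\Ksf}{\Ksf-1},\ \Ksf\right\}\cup\left\{s\in\mathbb{R}:\ \frac{\Ksf-1}{\Ksf-2}\le s\le\Ksf-1\right\},
\end{align}
where the interval is omitted for $\Ksf=2$. Note that $\Sconv\subseteq\Sach$. Let
\begin{align}
\rach:=\max_{s\in\Sach}\min\{s\lambda,1-s\mu\},\qquad
\rconv:=\max_{s\in\Sconv}\min\{s\lambda,1-s\mu\}.
\label{eq:bounds}
\end{align}
The two terms in the minimum are equal at $s_0:=1/(\lambda+\mu)$. Hence both quantities equal $1-\mu$ if $s_0\le1$, and both equal $\Ksf\lambda$ if $s_0\ge\Ksf$. Otherwise each of them equals
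\begin{align}
\max\{s'\lambda,\ 1-s''\mu\},
\label{eq:neighbors}
\end{align}
where $s'\le s_0\le s''$ are the points of the corresponding set closest to $s_0$ on either side.

The following theorems are proved in Appendices~\ref{app:ach}, \ref{app:conv} and~\ref{app:opt}, respectively.

\begin{thm}[Achievability]
\label{thm:ach}
Fix $\Ksf,\Fsf,\Lsf,\Msf$, a prime $p$, and an integer $\Rsf$ with $\Fsf\rach<\Rsf\le\Fsf$. There is a power $\qsf$ of $p$ for which $(\Msf,\Rsf)$ is achievable by an $\Fp$-linear scheme. Consequently, for all $\Ksf,\lambda,\mu$,
\begin{align}
\rho^\star(\mu)\le\rach\le\min\left\{\Ksf\lambda,\ 1-\mu,\ \frac{\lambda}{\lambda+\mu}\right\}.
\label{eq:ach}
\end{align}
\end{thm}

\begin{thm}[Converse]
\label{thm:conv}
For every $(\Ksf,\Fsf,\Lsf,\qsf)$, every achievable pair $(\Msf,\Rsf)$ satisfies
\begin{align}
\Rsf\ge\Fsf\rconv-\Delta,\qquad\Delta:=(\Ksf+1)\left(2\sqrt{2\Ksf\Fsf}+7+\log_2\Ksf\right).
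\label{eq:conv}
\end{align}
Consequently, $\rho^\star(\mu)\ge\rconv$ for all $\Ksf,\lambda,\mu$.
\end{thm}

\begin{thm}[Optimality]
\label{thm:opt}
The optimal load in~\eqref{eq:def} has the following properties.
\begin{enumerate}
\item For all $\Ksf,\lambda,\mu$, we have $\rho^\star(\mu)\le\rach\le(1+2/\Ksf)\,\rho^\star(\mu)$.
\item If $\lambda+\mu=a/b$ for integers $1\le a\le b\le\Ksf$, then $\rho^\star(\mu)=\lambda/(\lambda+\mu)$.
\item If $\lambda+\mu\le\frac{1}{\Ksf-1}$ or $\lambda+\mu\ge\frac{\Ksf-2}{\Ksf-1}$, then $\rho^\star(\mu)=\rach$. For $\Ksf\le3$ this covers all $(\lambda,\mu)$.
\item For fixed $(\lambda,\mu)$, $\rho^\star(\mu)$ tends to $\min\{1-\mu,\lambda/(\lambda+\mu)\}$ as $\Ksf\to\infty$.
\end{enumerate}
\end{thm}

The values in item~2, and those for $\Ksf\le3$, agree with the generic broadcast costs in~\cite[Theorems~1 and~2]{YaoJafar}. So in these regimes the best placement facing its worst demand does exactly as well as a random linear placement facing a random demand.

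The proofs rest on three ideas.
\begin{enumerate}
\item {\it Alignment for arbitrary coefficients.} We use fields $\Fp\subset\EE\subset\Fq$ and view the library as a vector over $\EE$. As in~\cite{YaoJafar}, the server sends about a fraction $\theta=\lambda/(\lambda+\mu)$ of each coordinate, along an $\Fp$-subspace of $\EE$ that is almost invariant under all relevant coefficients. Each user learns a fraction $\theta$ of the pair formed by its cache and its demand. This amounts to $\theta(\lambda+\mu)\Fsf=\Lsf$ symbols. We show that the required subspace exists for all coefficients, generic or not.

\item {\it One placement for all demands.} These $\Lsf$ symbols help only if they are almost independent of the cache. We draw the caches as random $\EE$-linear maps. If $\Fq$ has degree $e$ over $\EE$, the caches have on the order of $e^2$ free coefficients in $\EE$, while the demands have only on the order of $e$. This allows a union bound over all demands, at a normalized cost of order $e^{-1/2}$.

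\item {\it A fractional cut.} For the converse, we choose demands that act as good hash functions on a prescribed family of sets. We fix a large set $\Cc$ of libraries that produce the same broadcast, and pass a test set through the users. Each user either shrinks the test set, which raises the density of $\Cc$ in it, or enlarges it, which captures more points of $\Cc$. The density cannot exceed $1$, and the number of captured points cannot exceed $|\Cc|$. These two facts give the two terms in~\eqref{eq:bounds}.
\end{enumerate}

\begin{rem}[Comparison to the grouping scheme]
\label{rem:compare}
We have $\rach\le\rgrp$ for all parameters. To see this, note that for $s\in\Sach$ and $j\in[\Ksf]$,
\begin{align}
s(j-1)<j\quad\Longrightarrow\quad s\le\lceil\Ksf/j\rceil.
\label{eq:implication}
\end{align}
Indeed, the hypothesis gives $s<2$ when $1<j<\Ksf$ and $s=1$ when $j=\Ksf$, while $s\le\Ksf$ always holds.

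Now let $h=\min\{s\lambda,1-s\mu\}$ be positive, so that $s\mu<1$. Clearly $h\le1-\mu$. If $\mu\ge1-1/\Ksf$, then~\eqref{eq:implication} with $j=\Ksf$ gives $h\le\lambda$. Otherwise take $g$ as in~\eqref{eq:grp}. With $j=g$ we get $h\le\lceil\Ksf/g\rceil\lambda$. With $j=g+1$ we get either $h\le\lceil\Ksf/(g+1)\rceil\lambda$, or $s\ge(g+1)/g$ and thus $h\le x/g\le x$. In all cases $h\le\rgrp$.
\end{rem}

\begin{rem}[Connection to scalar linear function retrieval]
\label{rem:scalar}
Let $\lambda=1/\Ksf$ and $\mu=t/\Ksf$ with $t\in[0:\Ksf-1]$. This corresponds to $\Ksf$ files and caches of $t$ files. The grouping scheme, Theorem~\ref{thm:opt}, and the scheme of~\cite{scalar} for element-wise demands give, respectively,
\begin{align}
\rgrp=1-\mu,\qquad\rho^\star(\mu)=\frac{1}{t+1},\qquad\rho_{\mathrm{scalar}}=\frac{1-\mu}{t+1}.
\end{align}
At these points general demands lose the local caching gain and keep the whole global caching gain. For $t=\Ksf/2$, the ratio $\rgrp/\rho^\star(\mu)$ is $(\Ksf+2)/4$, and by~\eqref{eq:count} no $\Fq$-linear scheme has asymptotic load below $1/4$.
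\end{rem}

\begin{rem}[Fixed field size]
\label{rem:fixed}
Over any field, the load $(\Ksf-t)\lambda$ is achievable at $\mu=t/\Ksf$, $t\in[0:\Ksf-1]$, provided that $\Ksf$ divides $\Fsf$ and $\qsf^{\Lsf}\ge\Ksf$. The scheme uses an MDS code, in the spirit of the partial-clique codes of~\cite{BirkKol}.

Split $\wv$ into equal parts $\wv_1,\ldots,\wv_\Ksf$, and store $\wv_j$ at users $j,\ldots,j+t-1$ modulo $\Ksf$. Write $\Dm_k\wv=\sum_j\Dm_{k,j}\wv_j$. Identify $\Fq^{\Lsf}$ with $\mathbb{F}_{\qsf^{\Lsf}}$ and pick distinct $\beta_1,\ldots,\beta_\Ksf$ in this field. Let $\pi_j$ be the polynomial of degree less than $\Ksf-t$ with $\pi_j(\beta_k)=\Dm_{k,j}\wv_j$ for the $\Ksf-t$ users $k$ that do not store $\wv_j$. The server sends the coefficients of $\sum_j\pi_j$. User $k$ subtracts the polynomials of its stored parts and evaluates at $\beta_k$, which gives the missing part of $\Dm_k\wv$.

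For $(\Ksf,\lambda,\mu)=(10,\frac1{50},\frac3{10})$ this load is $0.14$, while $\rgrp=0.2$. By~\eqref{eq:count}, it is asymptotically within a factor $1+\Ksf\lambda$ of the best $\Fq$-linear scheme.
\end{rem}

\begin{example}
Let $\lambda=\mu=1/3$ and $\Ksf\ge3$. By Remark~\ref{rem:linear}, every $\Fq$-linear placement needs the load $2/3$. We outline why $\rho^\star(\mu)=1/2$, ignoring the lower-order terms that are accounted for in the Appendices.

{\it Placement Phase.} The library consists of $3\ell$ symbols of $\EE$. Each user stores $\ell$ random $\EE$-linear combinations of them.

{\it Delivery Phase.} The cache and the demand of a user together consist of $2\ell$ combinations. The server finds an $\Fp$-subspace $\Ac$ of half the dimension of $\EE$ that is almost invariant under the coefficients describing these combinations, for all users. It sends $\Tr(aw_i)$ for each coordinate $w_i$ and each $a$ in a basis of a slightly larger subspace, where $\Tr$ is the trace from $\EE$ to $\Fp$. The load is $1/2$. Every user obtains half of each of its $2\ell$ combinations, and its cache supplies the other half of the equations.

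{\it Converse.} Integer values of $s$ in~\eqref{eq:bounds} give only $1/3$. Instead, pass the test set through three users, for a scheme of load $\rho$. If at most one user enlarges it, the density bound gives $2\rho\ge3\lambda=1$. If at least two users enlarge it, the size bound gives $2(1-\rho)\le3\mu=1$. In both cases $\rho\ge1/2$.
\end{example}

\section{Numerical Evaluations}
\label{sec:numerical}
Table~\ref{tab:num} evaluates the bounds. Its first row is the worked example of~\cite{general}, and the next four rows use the pairs $(\Ksf,\lambda)$ plotted there.

\begin{table}[ht]
\centering
\caption{Normalized loads. The optimal load lies between the last two columns.}
\label{tab:num}
\begin{tabular}{ccccccc}
\toprule
$\Ksf$&$\lambda$&$\mu$&$\rbase$&$\rgrp$&$\rach$&$\rconv$\\
\midrule
6&1/12&47/72&0.3472&0.2083&0.1132&0.1111\\
6&1/15&1/3&0.4000&0.4000&0.1667&0.1667\\
6&1/10&1/2&0.5000&0.3000&0.1667&0.1667\\
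10&1/50&3/10&0.2000&0.2000&0.0625&0.0600\\
10&1/10&1/2&0.5000&0.5000&0.1667&0.1667\\
100&1/100&1/2&0.5000&0.5000&0.0196&0.0196\\
\bottomrule
\end{tabular}
\end{table}

In four of the rows the optimal load is determined exactly. In the other two, the bounds differ by less than $5\%$, which is well below the guarantee of Theorem~\ref{thm:opt}. The last two rows show the gain over the grouping scheme growing with $\Ksf$, as in Remark~\ref{rem:scalar}.

\section{Conclusions}
\label{sec:conclusion}
For large file size and unrestricted field size, we determined the optimal load of cache-aided general linear function retrieval to within a factor $1+2/\Ksf$, and exactly in the regimes of Theorem~\ref{thm:opt}. Two questions remain. The first is the exact load when $\Ksf\ge4$ and $\lambda+\mu$ lies strictly between $\frac{1}{\Ksf-1}$ and $\frac{\Ksf-2}{\Ksf-1}$ without being a fraction of denominator at most $\Ksf$. We do not claim that either bound is tight there. The second is the optimal load over a fixed field, where Theorem~\ref{thm:conv} applies but Theorem~\ref{thm:ach} does not.

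\appendices

\section{Proof of Theorem~\ref{thm:ach}}
\label{app:ach}
The first inequality in~\eqref{eq:ach} follows from the finite statement, because $\rach$ is continuous in $(\lambda,\mu)$ and $\Rsf=\Fsf$ is always achievable. The second follows from $\Sach\subseteq[1,\Ksf]$ and $\min\{s\lambda,1-s\mu\}\le s_0\lambda$. If $s_0\le1$ or $s_0\ge\Ksf$, the baseline scheme achieves $\rach$. So assume $1<s_0<\Ksf$.

We use two lemmas, in which all vectors are rows. The first is a tail bound for linear hashing. Its proof by counting independent tuples is a known argument; see~\cite{Bshouty,SSV}.

\begin{lem}
\label{lem:hash}
Let $\Bc$ be a set of pairs $(\yv,\zv)\in\mathbb{F}_Q^m\times\mathbb{F}_Q^\ell$, and let $\Gm$ be uniform on $\mathbb{F}_Q^{m\times\ell}$. Let $N$ be the number of pairs in $\Bc$ with $\yv\Gm=\zv$. For every integer $r\ge1$,
\begin{align*}
\Pr\left\{N\ge2Q^r\max\{1,|\Bc|Q^{-\ell}\}\right\}\le Q^{-r^2}.
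\end{align*}
\end{lem}
\begin{IEEEproof}
Put $\Lambda=\max\{1,|\Bc|Q^{-\ell}\}$. Let $T$ count the ordered $r$-tuples of solutions whose $\yv$-parts are linearly independent. The images under $\Gm$ of linearly independent vectors are independent and uniform, so the mean of $T$ is at most $\Lambda^r$. Distinct solutions have distinct $\yv$-parts. Hence $N\ge2Q^r\Lambda$ implies $T\ge\prod_{i=0}^{r-1}(N-Q^i)\ge(Q^r\Lambda)^r$. Markov's inequality completes the proof.
\end{IEEEproof}

The second lemma is the alignment step. It is proved in Appendix~\ref{app:align}.

\begin{lem}
\label{lem:align}
Let $f$, $\ell=\lambda f$ and $m=\mu f$ be integers, and put $u=m+\ell$. Assume $1<f/u<\Ksf$ and $\epsilon\in(0,1)$. For all sufficiently large $n$, the following holds over $\EE=\mathbb{F}_{p^n}$. For any $\Hm_1,\ldots,\Hm_\Ksf\in\EE^{u\times f}$ there are $\Fp$-subspaces $\Xc\subseteq\EE^f$ and $\Yc_1,\ldots,\Yc_\Ksf\subseteq\EE^u$ such that, for all $k$,
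\begin{align*}
\Yc_k\Hm_k\subseteq\Xc,\qquad\dim_p\Yc_k=n\ell,\qquad\dim_p\Xc\le nf(\rach+\epsilon).
\end{align*}
\end{lem}

{\it Parameters.} Choose $\epsilon\in(0,1)$ with $\Fsf(\rach+2\epsilon)\le\Rsf$. Choose an integer $e$ so large that
\begin{align}
r:=\left\lfloor\sqrt{e\Ksf\Lsf\Fsf+\Ksf}\right\rfloor+1\quad\text{satisfies}\quad\Ksf r\le\epsilon e\Fsf.
\label{eq:r}
\end{align}
Set $(f,\ell,m)=(e\Fsf,e\Lsf,e\Msf)$, and then take $n$ as in Lemma~\ref{lem:align}. Let $Q=p^n$, $\EE=\mathbb{F}_Q$ and $\qsf=Q^e$. Fix a basis of $\Fq$ over $\EE$. The library becomes a column vector $\wv\in\EE^f$, and each demand becomes an $\ell\times f$ matrix over $\EE$. The number of demand tuples is $\qsf^{\Ksf\Lsf\Fsf}=Q^{e\Ksf\Lsf\Fsf}$.

{\it Placement Phase.} User $k$ stores $Z_k=\Pm_k\wv$ with $\Pm_k\in\EE^{m\times f}$, which occupies $\Msf$ symbols of $\Fq$. To find suitable matrices, draw $\Pm_1,\ldots,\Pm_\Ksf$ independently and uniformly.

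Fix a demand tuple $\Dm$. For each $k$, fix a matrix $\widetilde\Dm_k\in\EE^{\ell\times f}$ of rank $\ell$ whose row space contains that of the demand of user $k$. Also fix a complement of the row space of $\widetilde\Dm_k$ in $\EE^f$. These choices depend only on $\Dm$. There is a unique decomposition
\begin{align}
\Pm_k=\Pm'_k+\Gm_k\widetilde\Dm_k,
\label{eq:decomp}
\end{align}
in which the rows of $\Pm'_k$ lie in the complement. The matrix $\Gm_k\in\EE^{m\times\ell}$ is uniform and independent of $(\Pm'_1,\ldots,\Pm'_\Ksf)$.

Let $\Hm_k$ consist of $\Pm'_k$ stacked above $\widetilde\Dm_k$. Select $\Xc,\Yc_1,\ldots,\Yc_\Ksf$ as in Lemma~\ref{lem:align}, by a fixed rule that depends only on $(\Hm_1,\ldots,\Hm_\Ksf)$. Then $\Gm_k$ is independent of $\Yc_k$. Write the elements of $\Yc_k$ as $(\yv,\zv)\in\EE^m\times\EE^\ell$, and consider the $\Fp$-linear map
\begin{align*}
\Gamma_k:\Yc_k\to\EE^\ell,\qquad\Gamma_k(\yv,\zv)=\zv-\yv\Gm_k.
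\end{align*}
Since $|\Yc_k|=Q^\ell$, Lemma~\ref{lem:hash} shows that $|\ker\Gamma_k|<2Q^r$ except with probability at most $Q^{-r^2}$. The size of the kernel is a power of $p$, so this inequality implies $\dim_p\ker\Gamma_k\le nr$, and hence
\begin{align}
\dim_p\Gamma_k(\Yc_k)\ge n\ell-nr.
\label{eq:good}
\end{align}
By~\eqref{eq:r}, the probability that~\eqref{eq:good} fails for some user and some demand tuple is at most
\begin{align*}
\Ksf\,Q^{e\Ksf\Lsf\Fsf-r^2}\le\Ksf\,Q^{-\Ksf}<1.
\end{align*}
We fix matrices $\Pm_1,\ldots,\Pm_\Ksf$ for which~\eqref{eq:good} holds for all users and all demands.

{\it Delivery Phase.} Once $\Dm$ is known, everyone can compute the objects above. For a row vector $\xv\in\EE^f$, put $\langle\xv\rangle=\Tr(\xv\wv)\in\Fp$, where $\Tr$ is the trace from $\EE$ to $\Fp$. This expression is $\Fp$-linear in $\xv$. The server transmits in two steps.

In the first step, it sends $\langle\xv\rangle$ for all $\xv$ in an $\Fp$-basis of $\Xc$. By~\eqref{eq:decomp}, every $(\yv,\zv)\in\Yc_k$ satisfies
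\begin{align*}
\Gamma_k(\yv,\zv)\,\widetilde\Dm_k=(\yv,\zv)\Hm_k-\yv\Pm_k.
\end{align*}
The first vector on the right lies in $\Xc$, and $\langle\yv\Pm_k\rangle=\Tr(\yv Z_k)$ is known to user $k$. So user $k$ obtains $\langle\vv\widetilde\Dm_k\rangle$ for all $\vv\in\Gamma_k(\Yc_k)$.

In the second step, for each $k$, the server sends $\langle\vv\widetilde\Dm_k\rangle$ for all $\vv$ in a basis of an $\Fp$-complement of $\Gamma_k(\Yc_k)$ in $\EE^\ell$. By~\eqref{eq:good}, this takes at most $nr$ symbols of $\Fp$ per user. User $k$ now knows $\Tr(\vv\widetilde\Dm_k\wv)$ for every $\vv\in\EE^\ell$. The trace form is nondegenerate, so the user knows $\widetilde\Dm_k\wv$ and hence its demand.

The total number of transmitted symbols of $\Fp$ is at most
\begin{align*}
nf(\rach+\epsilon)+\Ksf nr\le ne\Fsf(\rach+2\epsilon)\le ne\Rsf.
\end{align*}
They fit into $\Rsf$ symbols of $\Fq$, which proves the theorem.

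\section{Proof of Theorem~\ref{thm:conv}}
\label{app:conv}
We show that, if $\Msf+\Lsf\le\Fsf$, then for all integers $1\le a\le b\le\Ksf$,
\begin{align}
\Rsf\ge\min\left\{\frac ba\Lsf,\ \Fsf-\frac ba\Msf\right\}-\Delta.
\label{eq:goal}
\end{align}
This also settles the case $\Msf+\Lsf>\Fsf$, where $\Fsf\rconv=\Fsf-\Msf$. There is nothing to prove if $\Msf=\Fsf$. Otherwise the scheme also serves demands with $\Fsf-\Msf$ rows, and we use~\eqref{eq:goal} with $a=b=1$. The bound on $\rho^\star(\mu)$ follows because $\rconv$ is continuous in $(\lambda,\mu)$ and $\Delta$ does not depend on $\qsf$.

Fix a scheme, and put
\begin{align*}
\Omega=\Fq^{\Fsf},\qquad r=\lfloor\sqrt{2\Ksf\Fsf}\rfloor+1,\qquad\eta=2\qsf^r,\qquad\zeta=8\Ksf\eta^2.
\end{align*}
Then $(\Ksf+1)\log_\qsf\zeta=(\Ksf+1)(2r+\log_\qsf(32\Ksf))\le\Delta$.

Split each fiber of $\phi_k$ into as few sets of size at most $\qsf^{\Fsf-\Msf}$ as possible. Call these sets \emph{$k$-cells}. They partition $\Omega$, and there are at most $2\qsf^{\Msf}$ of them. Once $\Dm_k$ is chosen, a \emph{$k$-subcell} is a nonempty set of the form $\{\wv\in\Pc:\Dm_k\wv=\zv\}$, where $\Pc$ is a $k$-cell. The $k$-subcells also partition $\Omega$. For $\Ac\subseteq\Omega$, let $\sigma_k(\Ac)$ be the union of the $k$-subcells that meet $\Ac$.

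\subsection{Choice of the demands}
We choose $\Dm_1,\ldots,\Dm_\Ksf$ in order, together with families $\mathscr{F}_k$ of subsets of $\Omega$. Let $\mathscr{F}_0=\{\Omega\}$. After $\Dm_k$ is chosen, let $\mathscr{F}_k$ consist of the sets $\sigma_k(\Ac)$ and of the intersections of $\Ac$ with a $k$-subcell, for all $\Ac\in\mathscr{F}_{k-1}$. Thus $\mathscr{F}_k$ depends only on the placement and on $\Dm_1,\ldots,\Dm_k$. It contains $\Omega$, and $|\mathscr{F}_k|\le(\qsf^\Fsf+1)^k\le\qsf^{2k\Fsf}$.

We require of $\Dm_k$ that, for every $\Ac\in\mathscr{F}_{k-1}$, every $k$-cell $\Pc$ and every $k$-subcell $\Pc'\subseteq\Pc$,
\begin{align}
|\Ac\cap\Pc'|\le\eta\max\{1,\ |\Ac\cap\Pc|\,\qsf^{-\Lsf}\}.
\label{eq:hash}
\end{align}
To see that this is possible, draw $\Dm_k$ uniformly. For fixed $(\Ac,\Pc,\zv)$, apply Lemma~\ref{lem:hash} with $\Gm=\Dm_k^{\mathrm T}$ to the pairs $(\wv^{\mathrm T},\zv^{\mathrm T})$, $\wv\in\Ac\cap\Pc$. It shows that~\eqref{eq:hash} fails with probability at most $\qsf^{-r^2}$. There are at most $\qsf^{2(k-1)\Fsf}\qsf^{\Fsf}\qsf^{\Lsf}\le\qsf^{2\Ksf\Fsf}<\qsf^{r^2}$ triples, so a suitable $\Dm_k$ exists.

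Taking $\Ac=\Omega$ in~\eqref{eq:hash} shows that each $k$-subcell has at most $\eta\qsf^{\Fsf-\Msf-\Lsf}$ elements. Therefore, for every $\Ac\subseteq\Omega$,
\begin{align}
|\sigma_k(\Ac)|\le\eta\,\qsf^{\Fsf-\Msf-\Lsf}|\Ac|.
\label{eq:sat}
\end{align}

\subsection{A large set of libraries with the same broadcast}
For these demands, take a set of exactly $\qsf^{\Fsf-\Rsf}$ libraries on which $\psi(\Dm,\cdot)$ is constant. As long as some cell of some user meets the current set in a positive number of points smaller than $\qsf^{\Fsf-\Rsf-\Msf}/(4\Ksf)$, delete those points. Each of the at most $2\Ksf\qsf^\Msf$ cells causes at most one deletion, so at most half of the points are lost. The remaining set $\Cc$ satisfies
\begin{align}
&\tfrac12\qsf^{\Fsf-\Rsf}\le|\Cc|\le\qsf^{\Fsf-\Rsf},\label{eq:size}\\
&|\Cc\cap\Pc|\ge\frac{\qsf^{\Fsf-\Rsf-\Msf}}{4\Ksf}\quad\text{for every cell $\Pc$ that meets $\Cc$}.\label{eq:mindeg}
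\end{align}
If $\Pc$ is a $k$-cell, then $Z_k$ and $X$ are both constant on $\Cc\cap\Pc$. Since user $k$ decodes correctly,
\begin{align}
\Cc\cap\Pc\ \text{is contained in one $k$-subcell.}
\label{eq:decode}
\end{align}

\subsection{Passing a test set through the users}
We claim that for each $k\in[0:\Ksf]$ there are a set $\Ac_k\in\mathscr{F}_k$ and an integer $c_k\ge1$ with
\begin{align}
|\Ac_k\cap\Cc|&\ge\zeta^{-(k+1)}\,\qsf^{c_k(\Fsf-\Rsf)-k\Msf},\label{eq:inv1}\\
\frac{|\Ac_k\cap\Cc|}{|\Ac_k|}&\ge\zeta^{-(k+1)}\,\qsf^{k\Lsf-c_k\Rsf}.\label{eq:inv2}
\end{align}
By~\eqref{eq:size}, this holds with $\Ac_0=\Omega$ and $c_0=1$. For the step from $k-1$ to $k$, write $\Ac=\Ac_{k-1}$ and $\Bc=\Ac\cap\Cc$. The set $\Bc$ is nonempty by~\eqref{eq:inv1}. Call a $k$-cell $\Pc$ \emph{light} if $|\Ac\cap\Pc|\le\qsf^\Lsf$, and \emph{heavy} otherwise.

{\it Case 1: at least half of $\Bc$ lies in light cells.} By~\eqref{eq:decode} and~\eqref{eq:hash}, a light cell contains at most $\eta$ points of $\Bc$. So $\Bc$ meets at least $|\Bc|/(2\eta)$ of the $k$-cells. For each such cell $\Pc$, the subcell containing $\Cc\cap\Pc$ meets $\Ac$, and so $\Cc\cap\Pc\subseteq\sigma_k(\Ac)$. Put $\Ac_k=\sigma_k(\Ac)$. By~\eqref{eq:mindeg} and~\eqref{eq:sat},
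\begin{align*}
|\Ac_k\cap\Cc|\ge\frac{\qsf^{\Fsf-\Rsf-\Msf}}{8\Ksf\eta}|\Bc|,\qquad
\frac{|\Ac_k\cap\Cc|}{|\Ac_k|}\ge\frac{\qsf^{\Lsf-\Rsf}}{8\Ksf\eta^2}\cdot\frac{|\Bc|}{|\Ac|}.
\end{align*}
The claim holds with $c_k=c_{k-1}+1$.

{\it Case 2: more than half of $\Bc$ lies in heavy cells.} Consider the following two conditions on a $k$-cell $\Pc$:
\begin{align*}
|\Bc\cap\Pc|\ge\frac{|\Bc|}{8\qsf^\Msf},\qquad|\Bc\cap\Pc|\ge\frac{|\Bc|}{4|\Ac|}\,|\Ac\cap\Pc|.
\end{align*}
The cells violating the first condition contain at most $|\Bc|/4$ points of $\Bc$ in total. The same is true for the second condition. Hence some heavy cell $\Pc$ satisfies both. Let $\Pc'$ be the subcell containing $\Cc\cap\Pc$, and put $\Ac_k=\Ac\cap\Pc'$. Then $\Ac_k\cap\Cc=\Bc\cap\Pc$. Since $\Pc$ is heavy, \eqref{eq:hash} gives $|\Ac_k|\le\eta\qsf^{-\Lsf}|\Ac\cap\Pc|$. Therefore
\begin{align*}
|\Ac_k\cap\Cc|\ge\frac{\qsf^{-\Msf}}{8}|\Bc|,\qquad
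\frac{|\Ac_k\cap\Cc|}{|\Ac_k|}\ge\frac{\qsf^{\Lsf}}{4\eta}\cdot\frac{|\Bc|}{|\Ac|}.
\end{align*}
The claim holds with $c_k=c_{k-1}$.

The two cases play the role that sums and intersections of subspaces play in converses for generic linear problems, such as the genie chains of~\cite{genie}.

\subsection{Derivation of~\eqref{eq:goal}}
Take $k=b$. The left side of~\eqref{eq:inv1} is at most $\qsf^{\Fsf-\Rsf}$, and the left side of~\eqref{eq:inv2} is at most $1$. Taking logarithms to base $\qsf$ gives
\begin{align*}
(c_b-1)(\Fsf-\Rsf)\le b\Msf+\Delta,\qquad c_b\Rsf\ge b\Lsf-\Delta.
\end{align*}
If $c_b\le a$, the second inequality gives $a\Rsf\ge b\Lsf-\Delta$. If $c_b\ge a+1$, the first gives $a(\Fsf-\Rsf)\le b\Msf+\Delta$. Either way~\eqref{eq:goal} holds.

\section{Proof of Theorem~\ref{thm:opt}}
\label{app:opt}
By Theorems~\ref{thm:ach} and~\ref{thm:conv}, $\rconv\le\rho^\star(\mu)\le\rach$.

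In item~2 we have $s_0\in\Sconv$, so both bounds equal $s_0\lambda$.

For item~3, the sets $\Sach$ and $\Sconv$ are equal if $\Ksf=2$. For $\Ksf\ge3$, they agree on the intervals $[1,\frac{\Ksf-1}{\Ksf-2}]$ and $[\Ksf-1,\Ksf]$ and contain their endpoints. Under the hypothesis, $s_0$ lies in one of these intervals or outside $[1,\Ksf]$. By~\eqref{eq:neighbors} and the cases preceding it, the two bounds coincide.

For item~1, it remains to consider $1<s_0<\Ksf$ with $s_0\notin\Sconv$. Let $s'=b/a$ and $s''=b'/a'$, in lowest terms, be the neighbors of $s_0$ in $\Sconv$, with $s'<s_0<s''$. Then $a'/b'<a/b$ are consecutive terms of the Farey sequence of order $\Ksf$. Such terms satisfy $ab'-a'b=1$ and $b+b'>\Ksf$~\cite[Theorems~28 and~30]{HardyWright}. Since $a'b\ge b$ and $a'b=ab'-1\ge b'-1$, we get $2a'b\ge\Ksf$. Hence
\begin{align*}
\frac{\rach}{\rconv}\le\frac{s_0\lambda}{s'\lambda}<\frac{s''}{s'}=1+\frac{1}{a'b}\le1+\frac2\Ksf.
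\end{align*}

For item~4, if $\lambda+\mu\ge1$ then $\rho^\star(\mu)=1-\mu\le\lambda/(\lambda+\mu)$ for all $\Ksf$. Otherwise $s_0\in\Sach$ for all large $\Ksf$. Then $\rach=\lambda/(\lambda+\mu)\le1-\mu$, and item~1 gives the limit.

\section{Proof of Lemma~\ref{lem:align}}
\label{app:align}

\subsection{Almost invariant subspaces of any dimension}
We start from the monomial construction of~\cite{CadambeJafar}. For arbitrary coefficients, the dimension of a span of monomials cannot be prescribed. We therefore pack multiples of one small span into the field, in analogy with the quasi-tilings of~\cite{OrnsteinWeiss}.

\begin{lem}
\label{lem:invariant}
For every $N\ge1$ and $\epsilon\in(0,1)$ there is $n_0$ with the following property. Let $n\ge n_0$ and $\theta\in[0,1]$, and let $\Hc$ be a set of at most $N$ elements of $\EE=\mathbb{F}_{p^n}$. Then there are $\Fp$-subspaces $\Ac,\Ac_+\subseteq\EE$ with
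\begin{align*}
\dim_p\Ac\ge\theta n,\qquad\dim_p\Ac_+\le(\theta+\epsilon)n,\qquad h\Ac\subseteq\Ac_+\ \text{ for all }h\in\Hc.
\end{align*}
\end{lem}
\begin{IEEEproof}
Choose $J$ with $(1+\epsilon/2)^J>(J+1)^N$, and let $n_0=\lceil2(J+1)^N/\epsilon\rceil$. If $\theta\ge1-\epsilon$, take $\Ac=\Ac_+=\EE$. So assume $\theta<1-\epsilon$.

Let $\Vc_j$ be the $\Fp$-span of the monomials of total degree at most $j$ in the elements of $\Hc$. Then $\dim_p\Vc_0=1$ and $\dim_p\Vc_J\le(J+1)^N$. Hence some $j<J$ has $\dim_p\Vc_{j+1}\le(1+\epsilon/2)v$, where $v:=\dim_p\Vc_j\le\epsilon n/2$.

Start from $\Ac=\{0\}$. While $\dim_p\Ac<\theta n$, we have $|\Ac||\Vc_j|\le p^n$. The number of nonzero $\gamma\in\EE$ with $\gamma\Vc_j\cap\Ac\ne\{0\}$ is then at most $(|\Ac|-1)(|\Vc_j|-1)<p^n-1$. So we can replace $\Ac$ by a direct sum $\Ac\oplus\gamma\Vc_j$ with $\gamma\ne0$. The process ends with $\Ac=\bigoplus_{i=1}^t\gamma_i\Vc_j$, where $\theta n\le tv<\theta n+v$ and $tv\le n$.

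Put $\Ac_+=\sum_{i=1}^t\gamma_i\Vc_{j+1}$. It contains $h\Ac$ for all $h\in\Hc$, and its dimension is at most $(1+\epsilon/2)tv\le(\theta+\epsilon)n$.
\end{IEEEproof}

\subsection{Splitting in the gaps of $\Sach$}
The set $[1,\Ksf]\setminus\Sach$ consists of the open interval $(\Ksf-1,\Ksf)$ and, for $\Ksf\ge3$, of the open intervals $(1,\frac{\Ksf}{\Ksf-1})$ and $(\frac{\Ksf}{\Ksf-1},\frac{\Ksf-1}{\Ksf-2})$. We call these the gaps. When $f/u$ lies in a gap, the matrices have a common block triangular form. Decompositions of this kind are classical~\cite{BGP}, and Sun~\cite{Sun} combines them with alignment for generic instances of distributed linear computation. We need a version for arbitrary matrices.

\begin{lem}
\label{lem:split}
Let $f/u$ lie in the gap $(s',s'')$. There are positive integers $u_1,u_2,f_1,f_2$ with
\begin{align*}
u=u_1+u_2,\qquad f=f_1+f_2,\qquad f_1=s'u_1,\qquad f_2=s''u_2,
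\end{align*}
and with the following property. For any $\Hm_1,\ldots,\Hm_\Ksf\in\EE^{u\times f}$ there are $\EE$-subspaces $\Uc\subseteq\EE^f$ of dimension $f_1$ and $\Tc_k\subseteq\EE^u$ of dimension $u_1$ such that $\Tc_k\Hm_k\subseteq\Uc$ for all $k$.
\end{lem}
\begin{IEEEproof}
All dimensions in this proof are over $\EE$.

{\it The gap $(\Ksf-1,\Ksf)$.} Put $u_1=\Ksf u-f$, $u_2=f-(\Ksf-1)u$, $f_1=(\Ksf-1)u_1$ and $f_2=\Ksf u_2$. The kernel of the map $(\yv_1,\ldots,\yv_\Ksf)\mapsto\sum_k\yv_k\Hm_k$ contains a subspace $\Nc$ of dimension $u_1$. Let $\Tc_k$ be a subspace of dimension $u_1$ containing the projection of $\Nc$ on the $k$-th component. Since $\Nc\subseteq\Tc_1\times\cdots\times\Tc_\Ksf$, the space $\sum_k\Tc_k\Hm_k$ has dimension at most $\Ksf u_1-u_1=f_1$. Extend it to $\Uc$.

For the other two gaps, put $d=f-u$ and choose $\Cm_k\in\EE^{f\times d}$ of rank $d$ with $\Hm_k\Cm_k=\mathbf 0$. The space $\{\xv:\xv\Cm_k=\mathbf 0\}$ has dimension $u$ and contains $\EE^u\Hm_k$. Any subspace $\Uc$ meets it in dimension $\dim\Uc-\dim(\Uc\Cm_k)$. Taking a preimage does not increase codimension, so
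\begin{align}
\dim\{\yv\in\EE^u:\yv\Hm_k\in\Uc\}\ge\dim\Uc-\dim(\Uc\Cm_k).
\label{eq:preimage}
\end{align}
It thus suffices to find $\Uc$ of dimension $f_1$ with $\dim(\Uc\Cm_k)\le f_1-u_1$ for all $k$.

{\it The gap $(1,\frac{\Ksf}{\Ksf-1})$.} Here $0<\Ksf d<f$. Put $u_1=f_1=f-\Ksf d$, $u_2=(\Ksf-1)d$ and $f_2=\Ksf d$. The $\Ksf d$ equations $\xv\Cm_k=\mathbf 0$, $k\in[\Ksf]$, have a solution space of dimension at least $f_1$. Take $\Uc$ inside it.

{\it The gap $(\frac{\Ksf}{\Ksf-1},\frac{\Ksf-1}{\Ksf-2})$.} Here $\Ksf-1<f/d<\Ksf$. Put $d_1=\Ksf d-f$ and $d_2=d-d_1$, and let
\begin{align*}
u_1=(\Ksf-1)d_2,\qquad f_1=\Ksf d_2,\qquad u_2=(\Ksf-2)d_1,\qquad f_2=(\Ksf-1)d_1.
\end{align*}
Apply the first case to the matrices $\Cm_k^{\mathrm T}$. It gives subspaces $\Tc'_k\subseteq\EE^d$ of dimension $d_1$ and $\Uc'\subseteq\EE^f$ of dimension $(\Ksf-1)d_1$ with $\Tc'_k\Cm_k^{\mathrm T}\subseteq\Uc'$. Let $\Uc$ be the annihilator of $\Uc'$ under the standard bilinear form. Its dimension is $f_1$. The space $\Uc\Cm_k$ annihilates $\Tc'_k$, so its dimension is at most $d_2=f_1-u_1$.
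\end{IEEEproof}

\subsection{Construction of $\Xc$ and $\Yc_k$}
It is enough to obtain $\dim_p\Yc_k\ge n\ell$, since we may then pass to a subspace. We use Lemma~\ref{lem:invariant} with $N=\Ksf uf$, so the threshold $n_0$ does not depend on the matrices. Recall that $f/u=s_0$.

Suppose first that $s_0\in\Sach$, so that $\rach=\ell/u$. Apply Lemma~\ref{lem:invariant} to the entries of $\Hm_1,\ldots,\Hm_\Ksf$ with $\theta=\ell/u$. Then $\Yc_k=\Ac^u$ and $\Xc=\Ac_+^f$ have the required properties.

Otherwise $s_0$ lies in a gap $(s',s'')$, and $f\rach=\max\{s'\ell,f-s''m\}$ by~\eqref{eq:neighbors}. Take the subspaces of Lemma~\ref{lem:split}. Change the basis of $\EE^f$, and for each $k$ the basis of $\EE^u$, so that $\Uc=\EE^{f_1}\times\{\mathbf 0\}$ and $\Tc_k=\EE^{u_1}\times\{\mathbf 0\}$. In these bases the upper right $u_1\times f_2$ block of each $\Hm_k$ is zero. Apply Lemma~\ref{lem:invariant} to the entries of the transformed matrices, with $\theta$ chosen as follows.
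\begin{itemize}
\item If $\ell\le u_1$, take $\theta=\ell/u_1$, $\Yc_k=\Ac^{u_1}\times\{\mathbf 0\}$ and $\Xc=\Ac_+^{f_1}\times\{\mathbf 0\}$. Then $\dim_p\Yc_k\ge n\ell$ and $\dim_p\Xc\le n(s'\ell+\epsilon f)$.
\item If $\ell>u_1$, then $m<u_2$. Take $\theta=1-m/u_2$, $\Yc_k=\EE^{u_1}\times\Ac^{u_2}$ and $\Xc=\EE^{f_1}\times\Ac_+^{f_2}$. Then $\dim_p\Yc_k\ge n(u-m)=n\ell$ and $\dim_p\Xc\le n(f-s''m+\epsilon f)$.
\end{itemize}
In both cases the zero block gives $\Yc_k\Hm_k\subseteq\Xc$, and $\dim_p\Xc\le nf(\rach+\epsilon)$. This proves Lemma~\ref{lem:align}.

\end{document}
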